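# The exact cost of integral representation: $\mathcal G$-variation in $\mathcal L^p$-spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Šámalová proved that the $\mathcal G$-variation in $\mathcal L^p$ of a function with an integral representation is at most the $\mathcal L^1$-norm of its weight. We show that minimizing over the weight turns this bound into an equality, and that the functions which have a weight are exactly the limits of smooth functions in the variation norm. This holds for RBF units and for normalized perceptrons with any non-polynomial $\mathcal L^p$ activation function of polynomial growth. The input set may be any convex body, or any sublevel set of a continuous function apart from countably many. For smooth activation functions the integral can be replaced by a series of the same cost. For sigmoidal units we prove a Lebesgue decomposition of the variation on every bounded open set, and we show that all limits of bounded networks are represented by measures if and only if the sigmoid has a jump.

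**Keywords:**
Neural networks, $\mathcal G$-variation, integral representation, Lebesgue decomposition

---

The usual way to estimate the $\mathcal G$-variation of a function, and hence the constant in the Maurey–Jones–Barron rate, is to write the function as an integral of units. We ask when this is possible and how much is lost by doing so.

Section 1 reviews what is known. Our starting point is the theorem of Šámalová [Sa08] that the variation is at most the norm of a representing weight or measure. Its known converse produces a measure and needs a compact set of units. It therefore says nothing about weights, and it does not cover logistic perceptrons with unrestricted parameters.

Section 2 contains the main result, Theorem 2.6. It describes the functions that have an integrable weight and shows that they satisfy
$$\|f\|_{\mathcal G}=\inf\Big\{\|w\|_1:\ f=\int_A w(a)\varphi(\cdot,a)\,da\Big\}.$$
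Neither continuity of the activation function nor compactness of the parameter set is assumed. We also show that some condition on the input set is necessary, and we pass from integrals to series.

In Section 3 we turn to sigmoidal units. We decide for which sigmoids the equivalence in [Sa08] between integrals and limits of networks survives without compactness. We then measure exactly how far a function is from having a weight locally (Theorem 3.4).

Section 4 gives concrete consequences, including a class of measures for which the bound of [Sa08] is an equality without any minimization.

## 1 Known Bounds on $\mathcal G$-variation

### 1.1 Two Norms

Throughout, $1<p<\infty$, the input set $H\subset\mathbb R^d$ is bounded and measurable, and equalities of functions hold almost everywhere. We write $H_\varepsilon$ for the closed $\varepsilon$-neighbourhood of $H$. A *smooth* function is an element of $C^\infty(\mathbb R^d)$ or its restriction.

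Let $A\subseteq\mathbb R^k$, and let $\varphi:\mathbb R^d\times A\to\mathbb R$ be a Borel function whose units $\varphi_a=\varphi(\cdot,a)$ are bounded in $\mathcal L^p(H)$. Put $\mathcal G=\{\pm\varphi_a:a\in A\}$. For a finite signed measure $\nu$ let $T\nu=\int_A\varphi_a\,d\nu(a)$, and write $Tw$ if $d\nu=w\,da$. Define
$$\|f\|_{\mathcal G,H}=\inf\{c>0: f\in \mathrm{cl}_{\mathcal L^p(H)}\operatorname{conv}c\mathcal G\},\qquad
\|f\|_{W,H}=\inf\{\|w\|_1: Tw=f\text{ on }H\}.$$
We say that $f$ *has a weight* on $H$ if $\|f\|_{W,H}<\infty$. These functions form a quotient of $\mathcal L^1(A)$, hence a Banach space.

The unit ball of $\|\cdot\|_{\mathcal G,H}$ is closed, convex and bounded in $\mathcal L^p(H)$. So the variation is a complete norm, it is lower semicontinuous on $\mathcal L^p(H)$, and an average of functions of variation at most $c$ has variation at most $c$. It is also nondecreasing in $H$.

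### 1.2 Earlier Results

**Theorem 1.1 (Upper bound [Sa08, Theorem 2.8])** *For every finite signed measure $\nu$ we have $\|T\nu\|_{\mathcal G,H}\le\|\nu\|$. In particular, $\|f\|_{\mathcal G,H}\le\|f\|_{W,H}$.*

This extends results of Kůrková, Kainen and Kreinovich [KKK97] for continuous and Heaviside units. Kainen and Kůrková [KK09] obtained the bound in general Banach spaces using Bochner integrals.

A *sigmoid* is a nondecreasing function with limits $0$ at $-\infty$ and $1$ at $+\infty$. An example is the Heaviside function $\vartheta$.

**Theorem 1.2 (Independence of the sigmoid [Sa08, Theorem 2.9])** *The closed convex hull of the functions $\pm\sigma(v\cdot x+b)$ in $\mathcal L^p(H)$ is the same for all sigmoids $\sigma$.*

The theorem is stated there for compact $H$, and the general case follows by restriction from a ball. Omitting $v=0$ does not change the hull.

**Theorem 1.3 (Converse for compact sets of units [Sa08, Theorem 3.4], [SX23])** *If $A$ is compact and $a\mapsto\varphi_a$ is continuous into $\mathcal L^p(H)$, then every $f$ of finite variation equals $T\nu$ for a measure with $\|\nu\|=\|f\|_{\mathcal G,H}$.*

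Indeed, $\{T\nu:\|\nu\|\le1\}$ is then convex and weakly compact, and it contains $\mathcal G$.

Less is known about weights. Bach [Ba17, Section 2.1] describes the variation also as an infimum over densities. This needs a hypothesis, since a single ReLU unit has no density. For ReLU networks on all of $\mathbb R^d$, Ongie et al. [OWSS20] show that the even representing measure is unique, which settles the matter there. On bounded sets uniqueness fails. He and Tian [HT26] compare the classes with $\mathcal L^q$ densities, $q>1$, to Sobolev spaces for powers of ReLU. We know of no earlier result identifying the least $\mathcal L^1$-norm of a weight on a bounded set for general activation functions.

## 2 $\mathcal G$-variation as the Least Norm of a Weight

### 2.1 Admissible Units

**Definition 2.1 (Admissible units)** The function $\varphi$ is *admissible* if $A$ is open and the following conditions hold.

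- **(A1)** For every ball $B$, the map $a\mapsto\varphi_a$ is bounded and continuous into $\mathcal L^p(B)$.
- **(A2)** For $(r,y)$ near $(1,0)\in\mathbb R\times\mathbb R^d$,
$$\varphi_a(rx+y)=\kappa(r,y,a)\,\varphi_{L_{r,y}a}(x).$$
Here the $L_{r,y}$ are invertible linear maps of $\mathbb R^k$, continuous in $(r,y)$, with $L_{r,y}A=A$ and $L_{1,0}=\mathrm{Id}$. The factor $\kappa$ is continuous and tends to $1$ uniformly in $a$ as $(r,y)\to(1,0)$.
- **(A3)** Every $F\in C_c^\infty(\mathbb R^d)$ has finite variation on every ball.

For perceptrons we take $A=(\mathbb R^d\setminus\{0\})\times\mathbb R$ and
$$\varphi_{(v,b)}(x)=\sigma(v\cdot x+b)/\rho(v,b). \tag{2.1}$$
We call a continuous $\rho>0$ a *normalization* if it has three properties:

- the units (2.1) are bounded in $\mathcal L^p$ of every ball;
- $\rho(rv,b+v\cdot y)/\rho(v,b)\to1$ uniformly as $(r,y)\to(1,0)$;
- $\rho(v,b)(1+|v|+|b|)^{-N}$ is integrable for some $N$.

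For bounded $\sigma$ we use $\rho=1$. For $\sigma(t)=t_+^m$ one can use $\rho=(|v|^2+b^2)^{m/2}$. Whenever
$$\|\sigma\|_{\mathcal L^p(t,t+1)}\le C(1+|t|)^s\qquad(t\in\mathbb R) \tag{2.2}$$
with $s\ge0$, the function $\rho=(1+|v|^{-1/p})(1+|v|+|b|)^s$ is a normalization. This follows from the estimate, on the ball $B_R=B(0,R)$,
$$\|\sigma(v\cdot x+b)\|_{\mathcal L^p(B_R)}^p\le C_R|v|^{-1}\int_{b-R|v|}^{b+R|v|}|\sigma|^p. \tag{2.3}$$

**Proposition 2.2 (Perceptrons and RBF units)** *The following units are admissible:*

1. *the perceptrons (2.1) with any normalization, if $\sigma$ satisfies (2.2) and is not almost everywhere equal to a polynomial;*
2. *the units $\sigma(sx+c)$, $s>0$, $c\in\mathbb R^d$, if $\sigma\in\mathcal L^1\cap\mathcal L^\infty(\mathbb R^d)$ and $\int\sigma\ne0$.*

The verification of (A3) uses the ridgelet formula [Mu96, SM17] in the first case. In the second it is the standard argument for bump algebras, cf. [Me92].

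**Proof:** (1) Continuity in (A1) follows from (2.3) by approximating $\sigma$ locally by continuous functions. Condition (A2) holds with $L_{r,y}(v,b)=(rv,b+v\cdot y)$.

The tempered distribution $\hat\sigma$ is not supported in $\{0\}$. Hence some $\zeta\in C_c^\infty(\mathbb R\setminus\{0\})$ has $\int\sigma\hat\zeta=(2\pi)^{-d}$. For $F\in C_c^\infty$ put
$$u(v,b)=\int\zeta(\tau)|\tau|^d\hat F(\tau v)e^{-i\tau b}\,d\tau .$$
This is a Schwartz function, and Fourier inversion gives $\int u(v,t-v\cdot x)\,dv=(2\pi)^dF(x)\hat\zeta(t)$. Multiplying by $\sigma(t)$ and integrating in $t$, we get $F=T(\rho\operatorname{Re}u)$. Theorem 1.1 gives (A3).

(2) Conditions (A1) and (A2) are clear, with $L_{r,y}(s,c)=(rs,c+sy)$. We may assume $\int\sigma=1$. Put $\sigma_s=s^d\sigma(s\,\cdot)$. Take a Schwartz function $\chi$ with $\hat\chi=1$ on the unit ball, and choose $s$ so that $h=\chi-\chi*\sigma_s$ has $\|h\|_1\le1/2$.

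Write $F=\sum_{j\ge0}F_j$, where $\hat F_j$ is supported in $|\xi|\le2^j$ and $\sum_j2^{jd}\|F_j\|_1<\infty$. With $h_j=2^{jd}h(2^j\cdot)$, taking Fourier transforms shows that
$$F_j=\sigma_{2^js}*\sum_{l\ge0}h_j^{*l}*F_j .$$
By Theorem 1.1 the variation of $F_j$ is at most $2(2^js)^d\|F_j\|_1$, and these bounds are summable. □

### 2.2 From Variation to Weights

For the rest of Section 2 the units are admissible. Let $\eta_\delta$ be a standard nonnegative mollifier supported in $B_\delta$.

**Lemma 2.3 (Smoothing)**

1. *If $F_j\to F$ in $C^\infty(\mathbb R^d)$, then $\|F_j-F\|_{\mathcal G,H}\to0$.*
2. *If $\|f\|_{\mathcal G,H}\le c$, then $f$ is an $\mathcal L^p(H)$-limit of functions $Tw$ with $\|w\|_1\le c$.*
3. *For small $\delta$ and every $w\in\mathcal L^1(A)$ we have $(Tw)*\eta_\delta=Tw_\delta$, where $\|w_\delta\|_1\le\kappa_\delta\|w\|_1$ with $\kappa_\delta$ independent of $w$. As $\delta\to0$, $\kappa_\delta\to1$ and $w_\delta\to w$ in $\mathcal L^1$.*

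**Proof:** (1) By (A3) the variation is a finite, lower semicontinuous seminorm on the Fréchet space $C^\infty(\mathbb R^d)$. By Baire's theorem it is continuous.

(2) By (A1), each unit is the limit of averages of units over small balls in $A$.

(3) By (A2), $Tw(\cdot+y)=Tw^y$, where
$$w^y(L_{1,y}a)=|\det L_{1,y}|^{-1}\kappa(1,y,a)w(a).$$
Thus $\|w^y\|_1\le\sup_a|\kappa(1,y,a)|\,\|w\|_1$. The map $y\mapsto w^y$ is continuous into $\mathcal L^1$ near $0$ for $w\in C_c(A)$, and by density for all $w$. Put $w_\delta=\int w^{-y}\eta_\delta(y)\,dy$. □

Part (3) shows that smooth functions are $\|\cdot\|_{W,H}$-dense among the functions that have a weight.

The parameters of approximating networks may escape to infinity, so we cannot pass to a weak limit of their weights. Instead we smooth the error, which makes it small in the variation norm, and then approximate the error again.

**Theorem 2.4 (Variation $\Rightarrow$ weight)** *For every compact $H$, every $\varepsilon>0$ and every smooth $F$,*
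$$\|F\|_{\mathcal G,H}\le\|F\|_{W,H}\le\|F\|_{\mathcal G,H_\varepsilon}.$$

**Proof:** The first inequality is Theorem 1.1. For the second we begin with a single step.

**Claim** For each $\gamma>0$ there is a $w$ such that $Tw$ is smooth and
$$\|w\|_1\le\|F\|_{\mathcal G,H_\varepsilon}+\gamma,\qquad\|F-Tw\|_{\mathcal G,H_{\varepsilon/2}}\le\gamma .$$

Put $c=\|F\|_{\mathcal G,H_\varepsilon}$. By Lemma 2.3 we can fix $\delta<\varepsilon/2$ so that $\kappa_\delta c\le c+\gamma$ and $\|F-F*\eta_\delta\|_{\mathcal G,H_{\varepsilon/2}}\le\gamma/2$. Take $u_n$ with $\|u_n\|_1\le c$ and $Tu_n\to F$ in $\mathcal L^p(H_\varepsilon)$.

The functions $\big((Tu_n-F)\mathbf 1_{H_\varepsilon}\big)*\eta_\delta$ tend to $0$ in $C^\infty(\mathbb R^d)$, hence in variation. On $H_{\varepsilon/2}$ they equal $T(u_n)_\delta-F*\eta_\delta$. So $w=(u_n)_\delta$ with large $n$ proves the Claim.

Now let $F_0=F$. Apply the Claim to $F_j$ with $2^{-j}\varepsilon$ and $2^{-j}\gamma$ to obtain $w_j$, and put $F_{j+1}=F_j-Tw_j$. Then $F_j\to0$ in $\mathcal L^p(H)$ and $\sum_j\|w_j\|_1\le c+4\gamma$. Hence $\sum_jw_j$ is a weight for $F$ on $H$. Let $\gamma\to0$. □

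### 2.3 The Main Theorem

Call a compact set $H$ *stable* if $\|F\|_{\mathcal G,H_\varepsilon}\to\|F\|_{\mathcal G,H}$ as $\varepsilon\to0$ for every smooth $F$. A *convex body* is a compact convex set with nonempty interior.

**Lemma 2.5 (Stable sets)** *Every convex body is stable. If $g:\mathbb R^d\to\mathbb R$ is continuous with compact sublevel sets, then $\{g\le t\}$ is stable for all but countably many $t$.*

In particular, every compact set has stable neighbourhoods $H_t$ for all but countably many $t>0$.

**Proof:** Let $H$ be a convex body with interior point $z$, and put $F_r(x)=F(rx+(1-r)z)$ for $r<1$ close to $1$. For small $\varepsilon$ this homothety maps $H_\varepsilon$ into $H$. By (A2),
$$\lim_{\varepsilon\to0}\|F\|_{\mathcal G,H_\varepsilon}\le\sup_a|\kappa(r,(1-r)z,a)|\,\|F\|_{\mathcal G,H}+\|F-F_r\|_{\mathcal G,H_1}.$$
Let $r\to1$ and use Lemma 2.3(1).

For the second statement, the function $t\mapsto\|F\|_{\mathcal G,\{g\le t\}}$ is monotone, so it has countably many discontinuities. Discard these for all $F$ in a countable dense subset of $C^\infty(\mathbb R^d)$. For $t'>t$ the set $\{g\le t'\}$ contains a neighbourhood of $\{g\le t\}$. So at each remaining $t$ the required limit holds on the dense subset. Lemma 2.3(1), applied on a large ball, extends it to all $F$. □

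**Theorem 2.6 (Exact cost of integral representation)** *Let the units be admissible.*

*(a) Let $H$ be stable. A function $f\in\mathcal L^p(H)$ has a weight if and only if it is a $\|\cdot\|_{\mathcal G,H}$-limit of smooth functions. In that case*
$$\|f\|_{\mathcal G,H}=\inf\{\|w\|_1:\ Tw=f\text{ on }H\}.$$

*(b) If $H$ is a convex body, then $f$ has a weight if and only if*
$$\lim_{r\uparrow1}\ \sup_{z\in H}\ \|f(r\,\cdot+(1-r)z)-f\|_{\mathcal G,H}=0. \tag{2.4}$$

*(c) Let $\Omega$ be any bounded open set. A function $f\in\mathcal L^p(\Omega)$ has a weight on every compact $K\subset\Omega$ if and only if it is a $\|\cdot\|_{\mathcal G,K}$-limit of smooth functions for every such $K$. In that case $\|f\|_{\mathcal G,\Omega}=\sup_K\|f\|_{W,K}$.*

**Proof:** (a) By Theorem 2.4 and stability, the two norms agree on smooth functions. These are dense in the Banach space of functions with a weight. The inclusion of that space into the space of functions of finite variation is continuous by Theorem 1.1. It is therefore an isometry onto the closure of the smooth functions.

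(b) Smooth functions satisfy (2.4) by Lemma 2.3(1). By (A2), the substitutions in (2.4) are uniformly bounded in the variation norm for $r$ near $1$. So (2.4) passes to limits.

Conversely, let $\chi$ be a smooth probability density supported in $H$. For $x\in H$,
$$\int f(rx+(1-r)z)\chi(z)\,dz=(1-r)^{-d}\int_Hf(y)\,\chi\Big(\frac{y-rx}{1-r}\Big)dy .$$
The right side is smooth. If (2.4) holds, the left side tends to $f$ in variation, and (a) applies.

(c) A function with a weight on $K$ is a limit of smooth functions by Lemma 2.3(3). Conversely, let $K_\varepsilon\subset\Omega$ and let smooth $F_j$ tend to $f$ in $\|\cdot\|_{\mathcal G,K_\varepsilon}$. By Theorem 2.4 they form a Cauchy sequence in $\|\cdot\|_{W,K}$, and
$$\|f\|_{W,K}\le\|f\|_{\mathcal G,K_\varepsilon}\le\|f\|_{\mathcal G,\Omega}.$$

Finally, suppose that $c=\sup_K\|f\|_{W,K}$ is finite, and exhaust $\Omega$ by compact sets $K_j$. By Theorem 1.1 there are $g_j\in\operatorname{conv}c\mathcal G$ with $\|f-g_j\|_{\mathcal L^p(K_j)}\le1/j$. They are bounded in $\mathcal L^p(\Omega)$, so they converge weakly to $f$. Mazur's theorem gives $\|f\|_{\mathcal G,\Omega}\le c$. □

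For $d=1$ and sigmoidal units, (b) is a form of Plessner's criterion for absolute continuity [Pl29]. For trigonometric units, the comparison of the two norms is close to the classical comparison of restriction algebras with tilde algebras [GM79]. The use of dilations on convex sets is also familiar from harmonic analysis.

On an arbitrary compact set, Theorem 1.1 cannot be reversed with any constant.

**Example 2.7 (Inequivalent norms)** Let $\sigma$ be any sigmoid and $d=2$. For $N\ge2$ let $\ell_N$ be the tangent to the unit circle at $P_N=(\cos\frac1N,\sin\frac1N)$. Choose $N$ disjoint closed discs touching $\ell_N$, with consecutive discs on opposite sides. Take them so close to $P_N$ that different groups are disjoint, their diameters tend to $0$, and the $N$-th group lies strictly on the inner side of every $\ell_M$, $M\ne N$. Let $H$ consist of all the discs and the point $(1,0)$.

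Let $f_N$ equal $1$ on the outer discs of the $N$-th group and $0$ on the rest of $H$. It is the restriction of a smooth function, so it has a weight. It agrees almost everywhere with the indicator of a half-plane, so $\|f_N\|_{\mathcal G,H}\le1$.

On the other hand, every $Tw$ is continuous by dominated convergence, and its total variation along a line is at most $\|w\|_1$. If $Tw=f_N$, its values at the $N$ points of contact with $\ell_N$ alternate between $0$ and $1$. Hence $\|f_N\|_{W,H}\ge N-1$.

### 2.4 Networks with Countably Many Units

Theorem 1.1 places $T\nu$ in a closed convex hull. With Theorem 2.6 we can replace the closure by an exact series, whose parameters are fixed before $f$ is given.

**Theorem 2.8 (Integral $\Rightarrow$ series)** *Let $H$ be stable, let $a\mapsto\varphi_a$ be continuous in $\|\cdot\|_{\mathcal G,H}$, and let $(a_i)$ be any dense sequence in $A$. Then the representations*
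$$f=T\nu,\qquad f=Tw,\qquad f=\sum_{i=1}^\infty c_i\varphi_{a_i}\ \text{ with }\sum_i|c_i|<\infty$$
*exist for the same functions $f$. For these functions,*
$$\|f\|_{\mathcal G,H}=\inf\|\nu\|=\inf\|w\|_1=\inf\sum_i|c_i| .$$

The iteration below is the usual one for atomic decompositions [Bo86]. For affine systems in $\mathcal L^1(\mathbb R)$ see [Br06].

**Proof:** Let $V_0$ be the space of functions with a weight. By Theorem 2.6 it is closed in the variation norm. Each $\varphi_a$ is a limit in that norm of averages of units over small balls, so $\varphi_a\in V_0$. Hence $T\nu$ is a Bochner integral in $V_0$. In particular it belongs to $V_0$, and it is a limit in variation of finite sums $\sum c_i\varphi_{a_i}$ with $\sum|c_i|\le\|\nu\|$.

Let $f_0=f\in V_0$ and $\gamma>0$. Given $f_j\in V_0$, Theorem 2.6 provides a weight for it of norm at most $\|f_j\|_{\mathcal G,H}+2^{-j}\gamma$. So there is a finite sum $g_j$, with the same bound on $\sum|c_i|$, such that $f_{j+1}=f_j-g_j\in V_0$ has variation at most $2^{-j}\gamma$.

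Then $f=\sum_jg_j$, and collecting terms gives $\sum_i|c_i|\le\|f\|_{\mathcal G,H}+4\gamma$. Series and weights are special measures, so Theorem 1.1 gives the remaining inequalities. □

## 3 Integral Representations with Sigmoidal Units

In this section the units are $\sigma(v\cdot x+b)$ for a sigmoid $\sigma$. By Theorems 1.2 and 2.6, on a stable set neither the existence of a weight nor its least norm depends on $\sigma$. Representations by measures behave differently.

Fix $R$ so that the input sets lie in the open ball $B_R$. For a measure $\mu$ on $Z=S^{d-1}\times[-R,R]$ put
$$S\mu(x)=\int_Z\vartheta(e\cdot x-b)\,d\mu(e,b).$$
Theorems 1.1–1.3 give
$$\|f\|_{\mathcal G,H}=\min\{\|\mu\|:S\mu=f\text{ on }H\}. \tag{3.1}$$

### 3.1 When Limits of Networks Are Integrals

**Theorem 3.1 (The largest jump decides)** *Let $H$ be compact with nonempty interior, and let $J\in[0,1]$ be the largest jump of $\sigma$.*

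1. *If $J>0$, every $f$ of finite variation satisfies $\inf\{\|\nu\|:T\nu=f\}\le(2/J-1)\|f\|_{\mathcal G,H}$.*
2. *There is an $f$ of variation $1$ such that $T\nu=f$ implies $J\|\nu\|\ge1$.*

*Thus finite variation is equivalent to representation by a measure exactly when $\sigma$ is discontinuous. The least cost equals the variation for all $f$ exactly when $\sigma$ is a single step.*

**Proof:** (1) Let the jump occur at $t_0$. For $s>0$ and $0<|u|\le2R$ define $\omega$ by
$$J\vartheta(u)=\sigma(t_0+su)-\sigma(t_0-)-\omega(u). \tag{3.2}$$
Then $\omega$ is nondecreasing and tends to $0$ uniformly as $s\to0$. Writing it as a constant plus an integral of steps, we see that $\omega(e\cdot x-b)$ has variation at most $3\sup|\omega|$. Given $\gamma\in(0,1)$, choose $s$ so that this is at most $\gamma J$. By Theorem 2.4, the constant $1$ has a weight of norm at most $1+\gamma$.

Put $u=e\cdot x-b$ in (3.2) and integrate against a minimal measure in (3.1). As $\sigma(t_0-)\le1-J$, we obtain $f=T\nu+f_1$ with
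$$\|\nu\|\le\frac{1+(1-J)(1+\gamma)}J\|f\|_{\mathcal G,H},\qquad\|f_1\|_{\mathcal G,H}\le\gamma\|f\|_{\mathcal G,H}.$$
Repeat with $f_1$, sum the geometric series and let $\gamma\to0$.

(2) Take $f=\vartheta(x_1-c)$, where the hyperplane $x_1=c$ bisects a coordinate cube in $H$. If $T\nu=f$, the equality holds almost everywhere on some segment crossing the cube in the direction of $x_1$. By dominated convergence, every jump of $T\nu$ along that segment is at most $J\|\nu\|$. □

### 3.2 Lebesgue Decomposition of $\mathcal G$-variation

Let $\Omega$ be any bounded open set. We allow a free output bias and put $|f|_H=\inf_{c\in\mathbb R}\|f-c\|_{\mathcal G,H}$.

The words *odd*, *even* and *symmetric* refer to the reflection $(e,b)\mapsto(-e,-b)$. Let $M$ be the space of odd finite measures on $Z$. Replacing $\mu$ by its odd part changes $S\mu$ by a constant and does not increase $\|\mu\|$. So (3.1) gives
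$$|f|_H=\min\{\|\mu\|:\mu\in M,\ f-S\mu\text{ is constant on }H\}. \tag{3.3}$$

A function is *regular* in $\Omega$ if it satisfies the equivalent conditions of Theorem 2.6(c). A measure $\mu\in M$ is *regular* if $S\mu$ is. It is *$\Omega$-singular* if it is mutually singular with every regular measure. Both classes of measures are linear subspaces, and the first is closed in norm.

These notions differ from absolute continuity and singularity with respect to Lebesgue measure on $Z$. For $d\ge2$, the smooth function $x_1$ is represented by a measure carried by two segments. The next two lemmas show that regularity is nevertheless inherited by all parts of a measure.

**Lemma 3.2 (Polynomial multipliers)** *Let $\mu\in M$, and let $S\mu$ be of class $C^\infty$ in an open set $U$. Then so is $S(h\mu)$ for every even polynomial $h(e,b)$.*

**Proof:** For a measure $\lambda$ on $Z$ and $m\ge0$ put
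$$u_m[\lambda](x)=\frac1{2\,m!}\int_Z(e\cdot x-b)^m\operatorname{sgn}(e\cdot x-b)\,d\lambda .$$
For odd $\lambda$ we have $u_0[\lambda]=S\lambda$. In the sense of distributions,
$$\partial_iu_{m+1}[\lambda]=u_m[e_i\lambda],\qquad\Delta u_{m+2}[\lambda]=u_m[\lambda],$$
$$u_m[b\lambda]=\sum_ix_i\,u_m[e_i\lambda]-(m+1)u_{m+1}[\lambda].$$

By the second identity and elliptic regularity, $u_m[\mu]\in C^\infty(U)$ for all even $m$. By the first, $u_m[e^\alpha\mu]\in C^\infty(U)$ whenever $m+|\alpha|$ is even. The third identity and induction on $j$ give $u_m[b^je^\alpha\mu]\in C^\infty(U)$ whenever $m+j+|\alpha|$ is even. Take $m=0$. □

**Lemma 3.3 (Regularity is hereditary)** *If $\mu$ is regular and $h$ is an even bounded Borel function, then $h\mu$ is regular.*

**Proof:** Even polynomials are dense among the even functions in $\mathcal L^1(|\mu|)$, so we may assume that $h$ is one.

Let $K$ be compact with $K_\varepsilon\subset\Omega$, and let $\gamma>0$. By regularity and (3.3), $S\mu=F+S\mu'$ on $K_\varepsilon$, where $F$ is smooth, $\mu'\in M$ and $\|\mu'\|\le\gamma$. By Lemma 3.2, $S(h(\mu-\mu'))$ is of class $C^\infty$ near $K$. It differs from $S(h\mu)$ by a function of variation at most $\gamma\sup_Z|h|$. Let $\gamma\to0$. □

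**Theorem 3.4 (Lebesgue decomposition)** *Let $f$ have finite variation on $\Omega$. There is exactly one $\Omega$-singular measure $\mu_f$ such that $f_r=f-S\mu_f$ is regular. Moreover:*

1. *if $\mu\in M$ represents $f$ up to a constant, then $\mu_f$ is the restriction of $\mu$ to a Borel set;*
2. *for every regular $g$ of finite variation,*
$$|f-g|_\Omega=|f_r-g|_\Omega+\|\mu_f\|,$$
*so $\|\mu_f\|$ is the distance from $f$ to the regular functions;*
3. *with $U$ ranging over open sets whose closure lies in $\Omega$,*
$$\sup_U\ \limsup_{\delta\to0}\,|f-f*\eta_\delta|_U=2\|\mu_f\| .$$

**Proof:** Let $\mu\in M$ represent $f$ up to a constant. Consider the symmetric Borel sets $E$ for which $\mathbf 1_E\mu$ is regular. By Lemma 3.3 and closedness, this family is closed under countable unions. So it has a member $E$ that maximizes $|\mu|(E)$. Put $\mu_f=\mathbf 1_{Z\setminus E}\mu$.

Suppose that $\mu_f$ is not mutually singular with some regular $\lambda$. By the Radon–Nikodym theorem there is a symmetric $E'\subseteq Z\setminus E$ with $|\mu|(E')>0$ and $\mathbf 1_{E'}\mu=h\lambda$ for a bounded $h$. Both measures are odd, so $h$ can be taken even. By Lemma 3.3 this contradicts the maximality of $E$. Hence $\mu_f$ is $\Omega$-singular, and $f-S\mu_f$ is regular.

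The difference of two measures with these properties is both regular and $\Omega$-singular, so it is zero. This proves uniqueness and (1).

(2) The measures in $M$ representing $f-g$ up to a constant are the sums $\mu_f+\lambda$, where $\lambda$ represents $f_r-g$ up to a constant. Each such $\lambda$ is regular, so $\|\mu_f+\lambda\|=\|\mu_f\|+\|\lambda\|$. Now use (3.3).

(3) By Lemma 2.3(3), $|f_r-f_r*\eta_\delta|_U\to0$. The function $S\mu_f$ and its mollifications have variation at most $\|\mu_f\|$. This gives the upper bound.

For the lower bound, exhaust $\Omega$ by increasing open sets $U_j$ with closures in $\Omega$. Let $\mu_j$ be the $U_j$-singular measure of $f$. Since $f_r$ is regular in $U_j$, the construction above gives $\mu_j=\mathbf 1_{Z\setminus E_j}\mu_f$, where $E_j$ is a maximal set with $\mathbf 1_{E_j}\mu_f$ regular in $U_j$. The sets $E_j$ decrease up to $|\mu_f|$-null sets. The restriction of $\mu_f$ to $\bigcap_jE_j$ is regular in every $U_j$, hence in $\Omega$, and so it vanishes. Thus $\|\mu_j\|\to\|\mu_f\|$.

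Apply (2) on $U_j$ with $g=f*\eta_\delta$. By lower semicontinuity,
$$\liminf_{\delta\to0}|f-f*\eta_\delta|_{U_j}\ge|S\mu_j|_{U_j}+\|\mu_j\|=2\|\mu_j\| .$$
Let $j\to\infty$. □

On an interval, Theorem 3.4 is the classical decomposition of a function of bounded variation, and (3) is a variant of a formula of Wiener and Young [WY33]. Lemma 3.3 and Theorem 2.6 play the roles that the theorems of Henkin and Valskii play for the ball algebra [Ru80, Chapter 9]. E and Wojtowytsch [EW22] give a different decomposition for ReLU networks, according to the affine subspaces on which differentiability fails. The part $S\mu_f$ can be many times differentiable, as Corollary 4.3 will show.

## 4 Applications

We begin with series representations for the activation functions used in practice.

**Corollary 4.1 (Series with rational parameters)** *Let $H$ be a convex body. Consider units from Proposition 2.2 with $\sigma\in C^\infty$, or perceptrons with an absolutely continuous sigmoid. For every $f=T\nu$ and $\varepsilon>0$ there are rational parameters $a_i$ with*
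$$f=\sum_{i=1}^\infty c_i\varphi_{a_i},\qquad\sum_i|c_i|\le\|f\|_{\mathcal G,H}+\varepsilon\le\|\nu\|+\varepsilon .$$
*For every sigmoid that is not absolutely continuous the conclusion fails, even with arbitrary parameters.*

This covers the logistic function, $\tanh$, softplus and Gaussian RBF units.

**Proof:** We check the continuity required in Theorem 2.8. For $\sigma\in C^\infty$ it follows from Lemma 2.3(1). For an absolutely continuous sigmoid, take $\psi\in C_c^\infty(\mathbb R)$ close to $\sigma'$ in $\mathcal L^1$ and put $\tau(t)=\int_{-\infty}^t\psi$. By Theorems 1.1 and 1.2, $(\sigma-\tau)(v\cdot x+b)$ has variation at most $\|\sigma'-\psi\|_1$ for all $(v,b)$. So $a\mapsto\varphi_a$ is a uniform limit of continuous maps.

Now let $\sigma$ be a sigmoid whose pointwise derivative has integral $\theta<1$. The function $f=x_1-\min_Hx_1$ is smooth, so it has a weight. Its variation is at most $\ell=\max_Hf$.

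Suppose that $f=\sum c_i\varphi_{a_i}$ with $\sum|c_i|<\infty$. On almost every segment in $H$ this holds almost everywhere, and the series converges in total variation. The absolutely continuous part of the derivative of each unit along the segment has mass at most $\theta$. Choosing segments on which $f$ increases by nearly $\ell$, we get $\theta\sum|c_i|\ge\ell$. This excludes $\sum|c_i|\le\ell+\varepsilon$ for small $\varepsilon$. □

For the rest of the section we use the notation of Section 3. By Theorem 3.4, the bound of Theorem 1.1 is attained by every $\Omega$-singular measure. The next result gives two geometric tests for this. We associate with $(e,b)$ the hyperplane $e\cdot x=b$.

**Theorem 4.2 (Equality without minimization)** *Let $\mu\in M$ be carried by one of the following sets:*

1. *the hyperplanes whose distance from a point $x_0$ lies in a Lebesgue-null set $N\subset(0,r_0)$, where the closed ball $B(x_0,r_0)$ lies in $\Omega$;*
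2. *a set of hyperplanes meeting $\Omega$ that has one-dimensional Hausdorff measure zero in $Z$.*

*Then $\mu$ is $\Omega$-singular, and $\|S\mu\|_{\mathcal G,\Omega}=|S\mu|_\Omega=\|\mu\|$.*

**Proof:** It suffices to show that every regular measure vanishes on these sets.

(1) We may assume that $N$ is Borel. Put $t(e,b)=b-e\cdot x_0$. For $\lambda\in M$ let $g_\lambda(s)=\lambda\{t\le s\}$, which is almost everywhere even. The mean of $S\lambda$ over the sphere of radius $r$ about $x_0$ is $\mathcal Ag_\lambda(r)$. Here $\mathcal Ag=g$ if $d=1$, and
$$\mathcal Ag(r)=c_d\,r^{2-d}\int_0^rg(s)(r^2-s^2)^{(d-3)/2}\,ds\qquad(d\ge2). \tag{4.1}$$
In the variable $s^2$ this is a Riemann–Liouville integral of order $(d-1)/2$, so $\mathcal A$ is injective on bounded functions on $(0,r_0)$. It also maps the even polynomials onto themselves.

Let $\lambda$ be regular and $\gamma>0$. Polynomials are dense in $C^\infty(\mathbb R^d)$. So by Lemma 2.3(1) and (3.3), $S\lambda=P+S\lambda'$ on the ball, where $P$ is a polynomial, $\lambda'\in M$ and $\|\lambda'\|\le\gamma$. Taking spherical means, we see that $g_\lambda-g_{\lambda'}$ is a polynomial on $(0,r_0)$. Hence $|\lambda\{t\in N\}|\le\gamma$, and so $\lambda\{t\in N\}=0$.

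By Lemma 3.3 the same applies to the odd measure $\operatorname{sgn}(t)\,|\lambda|$. Therefore $|\lambda|\{t\in N\}=0$, and by symmetry $|\lambda|\{|t|\in N\}=0$.

(2) Every hyperplane meeting $\Omega$ has $0<|t|<r_0$ for one of the countably many closed balls in $\Omega$ with rational centre and radius. The function $|t|$ is Lipschitz on $Z$, so it maps the given set to a null set. Apply (1). □

Zero length cannot be replaced by finite length when $d\ge2$. On a ball, the identity $x_1+x_2-(x_1+x_2)=0$ yields a nonzero $\mu\in M$ with $S\mu$ constant, carried by six segments of hyperplanes that meet the ball.

The example in Theorem 3.1(2) is discontinuous, so one might hope that mild smoothness together with finite variation guarantees an integral representation. The order of smoothness needed is in fact $(d+1)/2$.

**Corollary 4.3 (Smooth limits of networks that are not integrals)** *Let $H$ be the closed unit ball and $\sigma$ any sigmoid.*

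1. *Every $f$ in the Sobolev space $\mathcal W^{(d+1)/2,2}$ of the ball has weights with $\|w\|_1$ arbitrarily close to $\|f\|_{\mathcal G,H}$.*
2. *There is an $f$ lying in the Hölder class $C^s(H)$ for every $s<(d+1)/2$ such that $\|f\|_{\mathcal G,H}=1$ and $\|f-Tw\|_{\mathcal G,H}\ge1$ for all $w\in\mathcal L^1$. If $\sigma$ is absolutely continuous, the same holds with $T\nu$ for every finite measure $\nu$.*

**Proof:** (1) By [MSX24, Theorem 1], this Sobolev space embeds continuously into the space of functions of finite variation with respect to Heaviside units. Smooth functions are dense in it, so Theorem 2.6 applies.

(2) Take a Cantor set in $[1/3,2/3]$ whose $n$-th generation consists of $2^n$ intervals of length $2^{-n}/(3n+3)$. It is a null set. Its natural probability measure $\lambda$ has a distribution function $g$ that lies in $C^\alpha$ for every $\alpha<1$.

Let $\mu$ be the product of the uniform probability on $S^{d-1}$ with $\lambda$, and put $f=S\mu$. Then $f(x)=\frac12\mathcal Ag(|x|)$, and $f$ vanishes near the origin. Fractional integration of order $\beta$ maps $C^\alpha$ functions vanishing near $0$ into $C^s$ for all $s<\alpha+\beta$ [SKM93, Section 3]. So (4.1) gives the stated smoothness.

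The odd part of $\mu$ has norm $1$. By Theorem 4.2 it is $\Omega$-singular, where $\Omega$ is the interior of $H$. Theorems 1.1 and 3.4(2) give the assertions on the variation. If $\sigma$ is absolutely continuous, every $T\nu$ has a weight by Theorem 2.8 and the proof of Corollary 4.1. □

## 5 Conclusion

Estimating $\mathcal G$-variation through integral representation loses nothing on a stable input set. Whenever a weight exists, the infimum of the norms of weights is the variation, and a weight exists exactly for limits of smooth functions in the variation norm (Theorem 2.6). For smooth activation functions, measures, weights and series over any dense set of parameters all give the same functions at the same cost (Theorem 2.8).

For sigmoidal units, representations by weights do not depend on the sigmoid, whereas the worst cost of representation by measures is governed by its largest jump (Theorem 3.1). The obstruction to having a weight locally is a uniquely determined measure, which is contained in every odd Heaviside representation of the function (Theorem 3.4).

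Our results concern the existence and cost of representations and do not change the exponent in the rates of approximation. We leave two questions open. One is to describe the stable sets geometrically. The other is whether Theorem 3.4 holds on a convex body when a single weight is required up to the boundary.
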